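# Lower Bounds for Splitting Non-Flat Assumption-Based Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting evaluates one part of an argumentation framework and compiles the outcome into a *reduct* of the other part. For frameworks with collective attacks and supports, Berthold, Blümel, Buraglio and Rapberger obtain polynomial-size reducts with three dummy arguments, and they expect their results to carry over to non-flat assumption-based argumentation (ABA). We prove unconditionally that the size bound does not carry over, already under admissible semantics.

If the reduct must have the correct dummy-free admissible sets, then splitting off just two out of $n$ assumptions with $d$ dummies can require size $2^{(n/(d+1))^{\Omega(1)}}$. With $n+1$ dummies, linear size always suffices.

If instead dummies may be accepted and projected away, but the reduct must stay correct when further assumptions are refuted, then size $2^{(r/2^d)^{\Omega(1)}}$ can be required. Here $r$ bounds the number of remaining assumptions in the closure of a minimal attacker. In this second setting, polynomial size is attainable with $\log_2 r+O(1)$ dummies if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

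## 1 Introduction

Reasoning in non-monotonic formalisms is hard, and a standard remedy is to evaluate a knowledge base one part at a time. *Splitting* was introduced for logic programs (Lifschitz and Turner 1994) and later adapted to abstract argumentation frameworks (Dung 1995; Baumann 2011). One selects an extension of a first part and rewrites the second part into a *reduct* that accounts for this choice. The method is useful because the reduct is a small framework of the same kind, so any solver can evaluate it.

Two recent works extend this approach. Buraglio, Dvořák and Woltran (2026) split *flat* ABA frameworks directly on their rules. Their reduct has linear size and at most one dummy assumption. Berthold, Blümel, Buraglio and Rapberger (2026) split bipolar set-based argumentation frameworks (BSAFs), which have collective attacks and collective supports. Their reduct has polynomial size and at most three dummy arguments.

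BSAFs capture general, *non-flat* ABA (Bondarenko et al. 1997; Berthold, Rapberger and Ulbricht 2024). Berthold et al. (2026) therefore expect their procedure to transfer to non-flat ABA as in the flat case, to the benefit of ABA solvers. The BSAF of an ABA framework can be exponentially large, so an efficient transfer has to work on the rules.

We show that such a transfer cannot keep both the size polynomial and the number of dummies small. We consider two properties of a reduct, each modelled on the BSAF procedure. A reduct is *plain* if its dummy-free admissible sets are the correct ones. It is *robust* if its admissible sets are correct after deleting the dummies, and remain so when further assumptions are refuted. Either property alone forces a blow-up. The reduct may otherwise be any ABA framework, and it need not be efficiently computable.

Our results concern admissible semantics and are as follows.

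- We construct splittings whose first part has two assumptions and whose plain reducts with $d$ dummies have size $2^{(n/(d+1))^{\Omega(1)}}$, where $n$ is the number of assumptions. Plain reducts of polynomial size thus need $\Omega(n/\log^8 n)$ dummies in the worst case. *(Section 3)*
- We construct attack splittings whose robust reducts with $d$ dummies have size $2^{(r/2^d)^{\Omega(1)}}$. Here $r$ bounds the number of second-part assumptions in the closure of a minimal attacker. Robust reducts of polynomial size thus need $\log r-O(\log\log r)$ dummies in the worst case. *(Section 4)*
- We show that neither number of dummies can be raised much. With $n+1$ dummies there is always a plain and robust reduct of linear size, and for support splittings two dummies suffice. Polynomial-size robust reducts with $\log r+O(1)$ dummies exist for all splittings if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. *(Section 5)*

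Proofs omitted from the main text are given in the appendix. Logarithms are binary.

## 2 Background

### 2.1 Non-Flat ABA

An *ABA framework* (ABAF) is a tuple $D=(\mathcal L,\mathcal R,A,\bar{\ })$. It consists of a finite set $\mathcal L$ of atoms, a set $\mathcal R$ of rules $q\leftarrow q_1,\dots,q_k$ over $\mathcal L$ with $k\ge0$, a set $A\subseteq\mathcal L$ of assumptions, and a contrary $\bar a\in\mathcal L$ for each $a\in A$. Assumptions may be heads of rules. The *size* $\|D\|$ is $|\mathcal L|$ plus the number of atom occurrences in rules.

For $X\subseteq A$, let $Th(X)$ be the least superset of $X$ closed under the rules. Put $cl(X)=Th(X)\cap A$ and $X^+=\{a\in A\mid\bar a\in Th(X)\}$. The set $X$ *attacks* each $a\in X^+$ and each set that meets $X^+$.

**Definition 1.** A set $X\subseteq A$ is *closed* if $cl(X)=X$, and *conflict-free* if it does not attack itself. It *defends* $a$ if it attacks every closed attacker of $a$. It is *admissible*, written $X\in adm(D)$, if it is closed, conflict-free and defends its members. Maximal admissible sets are *preferred*.

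Intersections of closed sets are closed, and both attack and defence are monotone in $X$.

The BSAF of $D$ has the arguments $A$. Its attacks on $a$ come from the minimal sets deriving $\bar a$, and its supports for $a$ come from the minimal sets deriving $a$. A BSAF without supports is a *SETAF*; there, every set is closed.

### 2.2 Splittings and Reducts

The following are the splittings of Berthold et al. (2026), applied to the BSAF of $D$.

**Definition 2 (Splitting).** A partition $(A_1,A_2)$ of $A$ is a *splitting* if

- (S1) every minimal attacker of a member of $A_1$ is contained in $A_1$, and
- (S2) every minimal set deriving a member of $A_2$ is contained in $A_2$.

A splitting is an *attack splitting* if every minimal set deriving a member of $A_1$ is contained in $A_1$. It is a *support splitting* if every minimal attacker of a member of $A_2$ is contained in $A_2$.

Let $D_1$ have the rules of $D$ but only the assumptions $A_1$. An *instance* consists of $D$, a splitting, and a set $E_1\in adm(D_1)$.

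For a set $N$ of assumptions, $D[N]$ is obtained by changing the contrary of each member of $N$ to a fresh fact. This adds attacks from the empty set on the members of $N$ and changes nothing else. For $N\subseteq A_2$, let
$$Sol(N)=\{X\subseteq A_2\mid E_1\cup X\in adm(D[N])\}.$$

**Definition 3 (Reducts).** Let $D'$ be an ABAF whose assumptions are $A_2$ and a disjoint set $W$ of *dummies*. It is

- a *plain reduct* if $\{X\subseteq A_2\mid X\in adm(D')\}=Sol(\emptyset)$;
- a *robust reduct* if $\{E'\cap A_2\mid E'\in adm(D'[N])\}=Sol(N)$ for all $N\subseteq A_2$.

Plainness is the correctness statement that Berthold et al. (2026) prove for admissible semantics. It places no condition on admissible sets that contain a dummy. Robustness is a weak form of reusability under new information. It reflects that their procedure passes an additional attack $(\emptyset,a)$ on to the reduct.

### 2.3 Rules and Monotone Circuits

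Monotone circuits have binary AND and OR gates and may use constants.

**Lemma 4.** For every ABAF $D$ and set $P$ of atoms, the condition $Th(X)\cap P\ne\emptyset$ on $X\subseteq A$ has a monotone circuit of size $O(\|D\|^2)$.

*Proof.* Unroll $|\mathcal L|$ rounds of forward chaining, each with $O(\|D\|)$ gates. ∎

Conversely, a monotone circuit can be evaluated by rules over fresh atoms, at linear cost. In a rule body, $[\textit{condition}]$ denotes the output atom of such rules. For $k$ inputs with positive integer weights, the conditions "total weight at least $j$" for all $j\le J$ have a joint monotone circuit of size $O(kJ)$, by dynamic programming.

Let $\mu(m)$ be the least size of a monotone circuit that decides whether a set of edges of $K_{m,m}$ contains a perfect matching. The following is the only external theorem we use.

**Theorem 5 (Cavalar et al. 2025, Theorem 1).** $\mu(m)\ge 2^{m^{1/3-o(1)}}$.

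## 3 Splitting off Accepted Assumptions

In flat ABA, an accepted assumption can be turned into a fact. This fails in the presence of supports.

**Example 6.** Let $A_1=\{e,o\}$, $A_2=\{x,y,b,c\}$ and $E_1=\{e\}$, with the rules
$$\bar o\leftarrow e,\qquad o\leftarrow e,x,y,\qquad \bar b\leftarrow e,x,y,\qquad \bar c\leftarrow x,y.$$
Every closed attacker of $b$ contains $o$, so $\{e,b\}$ is admissible. The attacker $\{x,y\}$ of $c$ is closed, so $\{e,c\}$ is not admissible. Once $e$ becomes a fact, $b$ and $c$ can no longer be told apart.

The BSAF procedure handles this by closing all attacks and deleting the defeated ones. A few rules, however, can stand for exponentially many attacks. We arrange that the surviving attacks on $b$ are the perfect matchings of $K_{m,m}$.

This alone does not give a lower bound. A plain reduct only has to reproduce the admissible sets, and it may use entirely different attacks and supports to do so. The rest of the construction removes that freedom. We write $T\to a$ for an attack of $T$ on $a$.

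**Definition 7 (Matching Instance).** Let $m\ge2$ and $d\ge0$. Let $V$ consist of the $m^2$ *edges* of $K_{m,m}$ and one more element $h$. A *gadget* has the assumptions
$$b,\ p,\ p',\ s,\ s';\qquad v,\ z_v,\ t_v,\ g_v,\ g'_v\quad(v\in V);\qquad k_j\quad(1\le j\le|V|).$$
Contraries are distinct fresh atoms. The gadget has the following attacks, for all $v\in V$.

- (G1) $v$ and $z_v$ attack each other, as do $p$ and $p'$, and $s$ and $s'$.
- (G2) $\{s,t_v\}\to z_v$ and $\{s,z_v\}\to t_v$.
- (G3) $\{p,v\}\to g_v$, $\ \{p,z_v\}\to g'_v$, $\ \{p,b\}\to h$, and $\{p\}\cup C\to k_{|C|}$ for each nonempty $C\subseteq V$.

The attacks on $k_j$ are given by $\bar k_j\leftarrow p,[\text{at least $j$ members of }V]$. Each of the other attacks is a single rule.

Let $A_2$ consist of $d+1$ disjoint gadgets. Let $A_1=\{e,o\}$ and $E_1=\{e\}$. Add the rule $\bar o\leftarrow e$ and, for each gadget,
$$\bar b\leftarrow e,[\text{the edges cover all $2m$ vertices}],\qquad o\leftarrow e,[\text{more than $m$ edges}].$$

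Conditions (S1) and (S2) are immediate. The instance has $n=(d+1)(6m^2+11)+2$ assumptions and size $O((d+1)m^4)=O(n^2)$.

The components play the following roles.

1. There are more gadgets than dummies, so in some gadget the dummies are useless as targets of counter-attacks.
2. There, $g_v$ and $g'_v$ force the reduct to contain attacks on $v$ and on $z_v$.
3. Given these attacks, $h$ forces each perfect matching, together with $h$, to attack $b$.
4. The $k_j$ prevent edge sets without a perfect matching from doing the same.

**Theorem 8.** Every plain reduct of the matching instance with at most $d$ dummies has size $\Omega(\mu(m)^{1/2})$. In particular, its size is at least $2^{(n/(d+1))^{1/7}}$ once $m$ exceeds an absolute constant.

For three dummies, this gives size $2^{\Omega(n^{1/7})}$. Choosing $m=\lceil\log^4d\rceil$ and letting $d$ grow gives the following.

**Corollary 9.** There are instances with $n$ assumptions, size $O(n^2)$ and $|A_1|=2$ whose plain reducts of polynomial size need $\Omega(n/\log^8n)$ dummies.

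## 4 Splitting off Undecided Assumptions

One may try to avoid Theorem 8 by keeping $e$ as an accepted dummy and deleting it from the results. One may also restrict attention to attack splittings. For robust reducts, a second obstacle remains in both cases.

**Example 10.** Let $A_1=\{u,u',o\}$, $A_2=\{y,y',h\}$ and $E_1=\emptyset$. Both $u$ and $u'$ attack themselves, and the other rules are
$$\bar o\leftarrow{},\quad o\leftarrow u,u',\quad q\leftarrow u,\quad q\leftarrow y,\quad q'\leftarrow u',\quad q'\leftarrow y',\quad \bar h\leftarrow q,q'.$$
The set $\{h\}$ belongs to $Sol(\{y,y'\})$ but not to $Sol(\{y\})$. Suppose we merge $u$ and $u'$ into one self-attacking dummy, as in flat ABA. If the dummy supports $o$, then $\{h\}$ is admissible in both cases. If it does not, then $\{h\}$ is admissible in neither.

The number of dummies needed turns out to depend on the size of the closed attacks.

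**Definition 11 (Rank).** The *rank* of an instance is the least integer $r\ge2$ such that $|cl(T)\cap A_2|\le r$ for $T=\emptyset$ and for every minimal attacker $T$ of a member of $A_2$.

Undecided assumptions can guess a witness, and supports can keep the guess consistent. A reduct with few dummies has to simulate this with few guesses, although it may use supports of its own. The next lemma makes this precise.

**Lemma 12.** Let $f$ be a monotone Boolean function on the subsets of $Y$, where $|Y|\ge2$ and $f(\emptyset)=0$. Suppose $f$ has a nondeterministic circuit of size $c\ge|Y|$, and let $d\ge0$. Then there is an instance with an attack splitting, rank at most $|Y|$, size $O(2^dc)$ and $|A_2|>2^d|Y|$ that has the following property.

Every robust reduct $D'$ with at most $d$ dummies yields at most $2^{d+1}$ pairs $(\mathcal C_U,\alpha_U)$ with
$$f(Z)=1\iff\text{there are $U$ and $Z'\subseteq Z$ with $Z'\in\mathcal C_U$ and $\alpha_U(Z')=1$.}\tag{1}$$
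Each $\mathcal C_U\subseteq2^Y$ is closed under intersection and is recognized by a circuit of size $O(\|D'\|^2)$. Each $\alpha_U$ has a monotone circuit of size $O(\|D'\|^2)$.

The right-hand side of (1) is not a monotone circuit, because of the families $\mathcal C_U$. Indeed, a single pair of polynomial size represents perfect matching: take the sets of at most $m$ edges, and test whether all vertices are covered. We therefore chain many copies of the matching function so that each copy uses up one pair.

**Theorem 13.** Let $m\ge2$, $d\ge0$ and $r=2(2^{d+1}+1)m^2$. There is an instance with an attack splitting, rank at most $r$ and size $r^{O(1)}$ whose robust reducts with at most $d$ dummies all have size $\Omega(\mu(m)^{1/3})$. In particular, their size is at least $2^{(r/2^d)^{1/7}}$ once $m$ exceeds an absolute constant. The same holds if robustness is defined with preferred instead of admissible sets.

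Choosing $m=d^4$ and letting $d$ grow gives the following.

**Corollary 14.** There are instances with attack splittings, rank at most $r$ and size $r^{O(1)}$ whose robust reducts of polynomial size need at least $\log r-8\log\log r-O(1)$ dummies.

## 5 Splitting with More Dummies

We now ask how far the two corollaries can be improved. If the reduct may keep a shadow copy of every assumption, no blow-up occurs.

**Proposition 15.** Every instance with $n$ assumptions has a reduct of size $O(\|D\|)$ with $n+1$ dummies that is both plain and robust. For a support splitting, two dummies suffice.

Corollary 9 is thus optimal up to a polylogarithmic factor, and both lower bounds need attacks that cross the splitting.

For robust reducts, about $\log r$ dummies allow attackers to be padded to a common weight. On inputs of a fixed weight, monotone circuits can simulate negation (Berkowitz 1982). From this point on, the size of reducts is a question about general circuits.

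**Theorem 16.** The following are equivalent.

1. $\mathrm{NP}\subseteq\mathrm{P/poly}$.
2. Every instance has a robust reduct of size $\|D\|^{O(1)}$ with $\lceil\log(r+1)\rceil+3$ dummies, where $r$ is its rank.
3. Every instance has a robust reduct of size $\|D\|^{O(1)}$ with $O(\log r)$ dummies, where $r$ is its rank.

Raising the bound of Corollary 14 by a suitable additive term $O(\log\log r)$ would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and hence $\mathrm P\ne\mathrm{NP}$.

## 6 Related Work

**Splitting and instantiation.** The closest works are Berthold et al. (2026) and Buraglio, Dvořák and Woltran (2026). Their size bounds concern explicitly given BSAFs and flat ABAFs, respectively, and are unaffected by our results. The interplay of $e$ and $o$ in Section 3 follows Example 40 of the former paper. The dummies $\bot$ and $*$ in our upper bounds are variants of its dummy arguments. Lehtonen et al. (2024) use compilability to show that instantiating non-flat ABA as bipolar frameworks needs large graphs. In our setting the target is non-flat ABA itself, so the reduct is written in the same succinct language as the input.

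**Forgetting and auxiliary arguments.** Liberatore (2020) studies the growth of propositional formulas under forgetting. Baumann et al. (2016) study the expressive power of rejected arguments and of conflicts that are not realized by attacks. Such implicit conflicts are the reason why Definition 7 has to force attacks. Robustness is in the spirit of uniform equivalence of logic programs (Eiter and Fink 2003).

**Circuit complexity.** The padding in Theorem 16 is a weighted form of Berkowitz's (1982) construction for slice functions. Theorem 13 resembles lower bounds for circuits with few negations, where a hard monotone function is used repeatedly to eliminate one negation at a time (Jukna 2004; Kardeş 2026). Here the resource is a set of dummies, and the argument rests on the fact that closed sets are closed under intersection.

## 7 Conclusion

Splitting BSAFs takes polynomial size and three dummies. For non-flat ABA under admissible semantics, any constant number of dummies can force size $2^{\|D\|^{\Omega(1)}}$, whether the reduct is plain or robust. For plain reducts of polynomial size, we determined the worst-case number of dummies up to a polylogarithmic factor. For robust reducts, our bound is within $O(\log\log r)$ of the point where the question becomes NP versus P/poly.

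Some questions remain open. We have no lower bound for reducts that are only required to be correct for complete or grounded semantics, nor for reducts that are neither plain nor robust. It would also be useful to find restrictions on the rules under which few dummies suffice.

## A Omitted Proofs of Section 3

Let $H$ be the SETAF on one gadget with the attacks (G1)–(G3) and an attack $M\to b$ for every perfect matching $M$. Call a subset of a gadget *good* if it is admissible in $H$ and contains at most $m$ edges.

**Lemma 17.** $X\in Sol(\emptyset)$ if and only if $X$ meets every gadget in a good set.

*Proof.* The set $\{e\}\cup X$ is closed iff $X$ has at most $m$ edges in each gadget. Assume this. A set of at most $m$ edges covers all vertices iff it is a perfect matching. So $\{e\}\cup X$ attacks exactly $o$ and the assumptions that $X$ attacks in the copies of $H$.

Closed attackers containing $o$ are counter-attacked by $e$. A closed attacker of $a\in A_2$ without $o$ contains the tail of an attack of $H$ on $a$. Conversely, the tails in (G1)–(G3) and the sets $M\cup\{e\}$ are closed attackers in $D$. Since $e$ is unattacked, conflicts and defence agree with those in $H$. ∎

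**Lemma 18.** Let $G$ be a good set that contains neither $p$ nor $p'$ and at most one $t_v$. Let $a$ be an assumption of the same gadget that $G$ does not attack in $H$. If $G$ contains an edge, assume that $a$ is neither an edge nor $b$. Then some good set contains $G\cup\{a\}$.

*Proof.* Assume $a\notin G$. Let $G^\circ=G$ if $s\in G$, and $G^\circ=G\cup\{s'\}$ otherwise. The set $G^\circ$ is good. We distinguish cases.

- *$a\in\{p',s'\}$.* Add $a$, which defends itself.
- *$a=p$.* Add $p$. The set $G$ does not attack $p$. So for each attack (G3) on a member of $G$, it attacks another member of the tail, and that member is not in $G$. Hence no conflict arises.
- *$a=s$.* Then $s,s'\notin G$. So $G$ cannot attack $\{s,t_v\}$ and contains no $z_v$. Adding $s$ therefore creates no conflict.
- *$a\in\{g_v,g'_v,k_j,h\}$.* Add $a$ and $p'$. All attacks (G3) are countered by $p'$, and $h$ defends itself against $z_h$.
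- *$a\in\{z_v,t_v\}$.* Add $a$ to $G^\circ$. The attack (G2) on $a$ is countered by $s'$ or by $\{s,a\}$, and $z_v$ defends itself against $v$. No conflict arises, since $G$ does not attack $a$.
- *$a$ is an edge.* Add $a$. It defends itself, and a single edge is not a perfect matching.
- *$a=b$.* Choose a vertex none of whose edges $v$ has $t_v\in G$. Add to $G^\circ$ the $z_v$ for these edges, and add $b$. Every perfect matching is now attacked. ∎

Taking $G=\emptyset$ shows that every assumption of $A_2$ lies in a good set.

Fix a plain reduct $D'$ with at most $d$ dummies. We say that a set *hits* $a$ if it attacks $a$ in $D'$. By Lemma 17, the dummy-free admissible sets of $D'$ are the unions of good sets, one from each gadget. These sets are closed and conflict-free in $D'$. In particular, a good set hits nothing in another gadget. Lemma 18 also gives:

> (†) Let $G$ be good, with neither $p$ nor $p'$ and with at most one $t_v$. If $G$ hits $a\in A_2$, then either $G$ attacks $a$ in $H$, or $G$ contains an edge and $a$ is an edge or $b$.

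**Lemma 19.** There are a gadget $\Gamma$ and a set $K\in Sol(\emptyset)$ disjoint from $\Gamma$ such that $K$ hits every dummy that is hit by some good subset of $\Gamma$.

*Proof.* Start with $K=\emptyset$ and inspect the gadgets in order. If a good subset of the current gadget hits a dummy that $K$ does not hit, add this subset to $K$ and move to the next gadget. Otherwise stop. Each addition increases the number of dummies hit by $K$. There are at most $d$ dummies, so we stop at one of the $d+1$ gadgets. ∎

From now on, all good sets and named assumptions belong to $\Gamma$.

**Lemma 20.** Let $E$ and $E\cup\{a,p'\}$ be good. Suppose that $E\cup\{a\}$ is not good but has a good superset without $p'$. Then there is a set $B$, closed in $D'$, such that

1. $E$ hits no member of $B$, and
2. every good set containing $a$ hits a member of $B\cap\Gamma$.

*Proof.* The set $X=K\cup E\cup\{a\}$ is the intersection of two admissible sets of $D'$, so it is closed and conflict-free in $D'$. It is not admissible, whereas $K\cup E$ is. Hence $a$ has a closed attacker $B$ in $D'$ of which $X$ hits no member. This gives the first claim.

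A good set containing $a$ is admissible in $D'$, so it hits some $w\in B$. If $w$ were a dummy, $K$ would hit it. Nor can $w$ lie in another gadget. So $w\in\Gamma$. ∎

**Proof of Theorem 8.** We establish four claims.

*Claim 1. If some good set hits $s$, then $\{s'\}$ hits $s$. The same holds with $s$ and $s'$ exchanged.*

The good set is a closed attacker of $s$ in $D'$, so the admissible set $\{s\}$ hits one of its members. By (†) this member is $s'$. Thus $\{s\}$ is a closed attacker of $s'$, and the admissible set $\{s'\}$ hits $s$. The other statement is symmetric. ◊

*Claim 2. For each $v\in V$, the set $S_v=\{s',z_v,g_v\}$ hits $v$, and the set $S'_v=\{s,t_v,g'_v\}$ hits $z_v$.*

Both sets are good. The set $\{s',g_v\}$ is not good, because it does not attack $\{p,v\}$, but $\{s',g_v,p'\}$ is good. Apply Lemma 20 with $E=\{s'\}$ and $a=g_v$. By (†), $S_v$ hits a member of $B\cap\{s,v\}$. If this member were $s$, then $E$ would hit it by Claim 1, which is impossible. So $S_v$ hits $v$.

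The argument for $S'_v$ is the same. It uses $E=\{s\}$ and $a=g'_v$, and the possible targets are $s'$ and $z_v$. ◊

*Claim 3. For every perfect matching $M$, the set $M\cup\{h\}$ hits $b$.*

Let $E=\bigcup_{v\in V}S'_v$. The sets $E$, $E\cup\{h,p'\}$ and $E\cup\{h\}\cup M$ are good. The set $E\cup\{h\}$ is not, because it does not attack $\{p,b\}$. Apply Lemma 20 with $a=h$. By Claim 2, $E$ hits every $z_v$, so $B$ contains no $z_v$.

The set $M\cup\{h\}$ is good, so it hits some $w\in B\cap\Gamma$. In $H$ it attacks only $b$ and assumptions $z_v$. By (†), $w$ is therefore $b$ or an edge.

Suppose $w$ is an edge. Then $\{w\}$ is admissible in $D'$, so it hits some member $u$ of its closed attacker $M\cup\{h\}$. But $\{w,u,p'\}$ is good, as $m\ge2$, and is thus conflict-free in $D'$. This is a contradiction, so $w=b$. ◊

*Claim 4. If an edge set $Q$ contains no perfect matching, then $Q\cup\{h\}$ does not hit $b$.*

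Let $C=Q\cup\{h\}$, $j=|C|$ and
$$E=\{s',b\}\cup\bigcup_{v\in V\setminus C}S_v.$$
Every perfect matching has an edge outside $C$, so $E$ is good. The set $E\cup\{k_j,p'\}$ is good as well. The set $E\cup\{k_j\}$ is not, because it does not attack $\{p\}\cup C$. For each $v\in C$, the set $G_v=E\cup\{k_j,z_v\}$ is good, because it leaves only $j-1$ members of $V$ unattacked.

Apply Lemma 20 with $a=k_j$. By (†), $G_v$ hits a member of $B$ that lies in $\{s\}\cup(V\setminus C)\cup\{v\}$. Since $E$ hits no member of $B$, Claim 1 excludes $s$ and Claim 2 excludes $V\setminus C$. So $v\in B$. As $v\in C$ was arbitrary, $C\subseteq B$.

Finally, $E$ is admissible in $D'$, contains $b$, and hits no member of the closed set $B$. Hence $B$ does not hit $b$, and neither does its subset $C$. ◊

By Claims 3 and 4 and monotonicity, $Q\cup\{h\}$ derives the contrary of $b$ in $D'$ iff $Q$ contains a perfect matching. Lemma 4 gives $\mu(m)=O(\|D'\|^2)$. The last assertion follows from Theorem 5, since $(n/(d+1))^{1/7}=O(m^{2/7})$ and $2/7<1/3$. ∎

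## B Omitted Proofs of Section 4

**Proof of Lemma 12.** Let $\psi$ be the nondeterministic circuit. It has an input variable $x_y$ for each $y\in Y$ and some witness variables. By doubling its size, we may assume that only variables are negated.

*The instance.* The set $A_1$ consists of $o$ and, for every variable $x$ of $\psi$, two self-attacking assumptions $x$ and $\neg x$. We add the rules $\bar o\leftarrow{}$ and $o\leftarrow x,\neg x$. We also add rules that evaluate $\psi$ as a monotone circuit over these literals, with output atom $ok$. Let $E_1=\emptyset$.

The set $A_2$ consists of $h$ and of $2^d$ disjoint copies $Y^i$ of $Y$, whose members attack themselves. For each copy $i$ we add
$$q^i_y\leftarrow\neg x_y\quad\text{and}\quad q^i_y\leftarrow y^i\quad(y\in Y),\qquad\qquad\bar h\leftarrow ok,\ (q^i_y)_{y\in Y}.$$
This is an attack splitting, and the size is $O(2^dc)$. A minimal attacker of $h$ meets $A_2$ inside one copy, and its closure adds at most $o$. So the rank is at most $|Y|$.

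Let $Y^*=\bigcup_iY^i$, and put $f^*(Z)=\bigvee_if(Z\cap Y^i)$ for $Z\subseteq Y^*$. We claim that $f^*(Z)=1$ iff $h$ has a closed attacker $T$ with $o\notin T$ and $T\cap Y^*\subseteq Z$.

If $f(Z\cap Y^i)=1$, take $Z\cap Y^i$ together with the literals of an accepting assignment for this input. Conversely, let $T$ derive $\bar h$ through copy $i$. Its literals are consistent and derive $ok$, so they extend to an assignment accepted by $\psi$. If this assignment makes $x_y$ true, then $\neg x_y\notin T$, and so $y^i\in T$. By monotonicity, $f(Z\cap Y^i)=1$.

Consequently, the admissible sets of $D[Y^*\setminus Z]$ are $\emptyset$ and $\{h\}$ if $f^*(Z)=0$, and only $\emptyset$ otherwise.

*The reduct.* Let $D'$ be a robust reduct with dummies $W$, where $|W|\le d$. We use only the following consequence of robustness:

> (‡) For all $Z\subseteq Y^*$, no admissible set of $D'[Y^*\setminus Z]$ meets $Y^*$, and some admissible set contains $h$ iff $f^*(Z)=0$.

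Let $F_1,\dots,F_u$ be the sets $\{h\}\cup W'$ with $W'\subseteq W$ that are closed and conflict-free in $D'$. Then $1\le u\le2^d$. Put $f_i(Z)=1$ iff, in $D'$, some closed set $B$ with $B\cap Y^*\subseteq Z$ attacks $F_i$ and is not attacked by $F_i$. Each $f_i$ is monotone, and $F_i$ is admissible in $D'[Y^*\setminus Z]$ iff $f_i(Z)=0$. By (‡),
$$f^*=f_1\wedge\dots\wedge f_u.$$

For some $i\le u$, the functions $f_i$ and $f^*$ agree on all subsets of $Y^i$. Otherwise, for each $i\le u$ there is $Z_i\subseteq Y^i$ with $f_i(Z_i)=1$ and $f^*(Z_i)=0$. The union $Z$ of these sets then has $f_i(Z)=1$ for all $i$ but $f^*(Z)=0$, a contradiction.

Fix such an $i$ and identify $Y^i$ with $Y$. For $U\subseteq W\cup\{h\}$, let $\mathcal C_U$ consist of all $Z'\subseteq Y$ such that $Z'\cup U$ is closed in $D'$ and not attacked by $F_i$. Put $\alpha_U(Z')=1$ iff $Z'\cup U$ attacks $F_i$ in $D'$. Then (1) restates the definition of $f_i$. Each $\mathcal C_U$ is closed under intersection. The circuit bounds follow from the circuit in the proof of Lemma 4, which computes all of $Th$ at once. ∎

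**Proof of Theorem 13.** Let $L=2^{d+1}+1$. The set $Y$ has two elements $y_{j,v}$ and $y'_{j,v}$ for each level $j\in\{1,\dots,L\}$ and each edge $v$ of $K_{m,m}$. Thus $|Y|=r$. For an edge set $Q$, let
$$Q^{(j)}=\{y_{j,v}\mid v\in Q\},\qquad\langle Q\rangle_j=Q^{(j)}\cup\{y'_{j,v}\mid v\notin Q\}.$$
Put $f(Z)=1$ iff there is a level $j$ such that

- $M^{(j)}\subseteq Z$ for some perfect matching $M$, and
- $Z$ contains $y_{i,v}$ or $y'_{i,v}$ for all $i<j$ and all edges $v$.

This function is monotone and computable in polynomial time, and $f(\emptyset)=0$. Take the instance of Lemma 12. It has size $r^{O(1)}$, since $2^d\le r$.

Let $D'$ be a robust reduct with at most $d$ dummies, and let $(\mathcal C_U,\alpha_U)$ be the resulting pairs. Suppose that $\|D'\|^3<\varepsilon\mu(m)$ for a sufficiently small absolute constant $\varepsilon>0$.

We construct edge sets $Q_1,\dots,Q_L$ without perfect matchings. Writing $\Pi_j=\langle Q_1\rangle_1\cup\dots\cup\langle Q_j\rangle_j$, we ensure that at least $j$ indices $U$ satisfy $\alpha_U(\Pi_j)=1$. For $j=L$ this is impossible, since there are at most $2^{d+1}$ indices.

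Suppose $\Pi_{j-1}$ has been constructed, where $\Pi_0=\emptyset$. Call $U$ *spent* if $\alpha_U(\Pi_{j-1})=1$.

For each perfect matching $M$, the set $Z_M=\Pi_{j-1}\cup M^{(j)}$ is a minimal set accepted by $f$. Indeed, only level $j$ contains a perfect matching, and acceptance at level $j$ needs every element of $Z_M$. By (1) and minimality, there is an index $U(M)$ with $Z_M\in\mathcal C_{U(M)}$ and $\alpha_{U(M)}(Z_M)=1$.

A spent index $U$ equals $U(M)$ for at most one $M$. To see this, let $U(M)=U(M')=U$ with $M\ne M'$. Then $Z_M\cap Z_{M'}$ lies in $\mathcal C_U$. It contains $\Pi_{j-1}$, so $\alpha_U$ accepts it. By (1), $f$ accepts this proper subset of $Z_M$, a contradiction.

Now define
$$\varphi(Q)=\bigvee_{U\text{ not spent}}\alpha_U\big(\Pi_{j-1}\cup Q^{(j)}\big)\ \vee\bigvee_{M:\ U(M)\text{ spent}}(M\subseteq Q).$$
This monotone function accepts every perfect matching. It has a monotone circuit of size $O(2^d(\|D'\|^2+m))$. This is $O(\|D'\|^3)$, because $\|D'\|\ge|A_2|>2^dr$.

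The circuit is thus smaller than $\mu(m)$, so $\varphi$ accepts some $Q_j$ without a perfect matching. Hence $\alpha_U(\Pi_{j-1}\cup Q_j^{(j)})=1$ for some $U$ that is not spent. By monotonicity, $\alpha_U(\Pi_j)=1$ holds for this $U$ and for all spent indices. This completes the induction.

We conclude that $\|D'\|=\Omega(\mu(m)^{1/3})$. The explicit bound follows from Theorem 5 and $r/2^d\le6m^2$. Finally, every admissible set is contained in a preferred one. So (‡), and with it the whole proof, also holds for the preferred variant of robustness. ∎

## C Omitted Proofs of Section 5

Fix an instance. By (S2), for all $T\subseteq A$,
$$cl(T)\cap A_2=cl(T\cap A_2)\cap A_2.\tag{2}$$
Let $O=E_1^+\cap A_1$. For $X\subseteq A_2$ write $E_X=E_1\cup X$, and call $X$ *consistent* if $E_X$ is closed and conflict-free in $D$. A *trace* for $a\in A_2$ is a set $T\cap A_2$, where $T$ is a closed attacker of $a$ in $D$ with $T\cap O=\emptyset$.

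By (S1), $E_X^+\cap A_1=O$. Moreover, $E_X$ always defends $E_1$. Indeed, if $T$ is a closed attacker of a member of $E_1$, then $T\cap A_1$ is a closed attacker of it in $D_1$, and so $E_1$ attacks $T$. Therefore:

> (3) $X\in Sol(N)$ iff $X$ is consistent, $X\cap N=\emptyset$, and every trace for a member of $X$ meets $E_X^+\cup N$.

All three reducts below share a *core*. Every assumption $a$ of the reduct gets a fresh contrary $\tilde a$. There is a self-attacking dummy $*$. We take a copy of all rules of $D$ over fresh atoms $q^{in}$ and add:

- $a^{in}\leftarrow{}$ for $a\in E_1$;
- $a^{in}\leftarrow a$ and $a\leftarrow a^{in}$ for $a\in A_2$;
- $bad\leftarrow a^{in}$ for $a\in A_1\setminus E_1$;
- $bad\leftarrow a^{in},(\bar a)^{in}$ for $a\in A$;
- $*\leftarrow bad$.

On $X\subseteq A_2$, the copy computes $Th(E_X)$. So $X$ is closed under the core iff it is consistent. By (2), if $T$ is closed in $D$, then $(T\cap A_2)\cup\{*\}$ is closed under the core. In each reduct below, an admissible set of $D'[N]$ omits $*$. Its part in $A_2$ is therefore consistent and disjoint from $N$.

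**Proof of Proposition 15.** In both cases we show that $adm(D'[N])=Sol(N)$ for all $N\subseteq A_2$. This gives plainness and robustness.

*General splittings.* Add to the core a second copy of all rules, over fresh atoms $q^{sh}$, with $*$ added to every body. The atoms $a^{sh}$ for $a\in A$ are dummies. For $a\in A_2$, add
$$a\leftarrow a^{sh},\qquad\tilde a\leftarrow *,(\bar a)^{sh}.$$
For $a\in A$, let $(\bar a)^{in}$ derive the contrary of $a^{sh}$. Finally, let $*$ attack every dummy.

For a closed set $T$ of $D$, put
$$B_T=\{*\}\cup\{a^{sh}\mid a\in T\}\cup(T\cap A_2).$$
This set is closed in $D'$, and it attacks $a\in A_2$ iff $T$ does. Conversely, let $B$ be a closed attacker of $a\in A_2$ in $D'$. Then $*\in B$, the set $T=\{c\in A\mid c^{sh}\in B\}$ is a closed attacker of $a$ in $D$, and $B_T\subseteq B$.

Let $E'$ be closed in $D'$ with $*\notin E'$, and let $X=E'\cap A_2$. In $D'[N]$, the set $E'$ attacks exactly the members of $N$ and the $a^{sh}$ with $a\in E_X^+$. Hence it attacks $B_T$ iff $E_X$ attacks $T$ in $D[N]$.

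If $E'$ is admissible, it therefore does not attack $B_{E_X}$. That set attacks every dummy, so $E'=X$. Conversely, a consistent $X$ disjoint from $N$ is closed and conflict-free in $D'[N]$. It defends its members there iff $E_X$ defends them in $D[N]$. This proves the equality.

*Support splittings.* Add to the core a dummy $\bot$ attacked by the empty set, and a second copy of all rules over fresh atoms $q^0$. Add also
$$a^0\leftarrow a\quad\text{and}\quad\tilde a\leftarrow(\bar a)^0\quad(a\in A_2),\qquad\qquad\bot\leftarrow c^0\quad(c\in O).$$
No admissible set contains a dummy. A consistent $X$ is closed in $D'$. Since the splitting is a support splitting, $X$ attacks exactly $\bot$ and the members of $E_X^+\cap A_2$.

If $B$ is a closed attacker of $a\in A_2$ without $\bot$, then $B\cap A_2$ is a trace for $a$, as witnessed by its closure in $D$. Conversely, for each trace $Y$ for $a$, the set $Y\cup\{*\}$ is a closed attacker of $a$ in $D'$. Now (3) gives the equality. ∎

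**Proof of Theorem 16.** The implication 2 ⇒ 3 is trivial.

*1 ⇒ 2.* Every trace for $a$ contains a trace for $a$ of size at most $r$, obtained by closing a minimal attacker. So in (3) it suffices to consider traces of size at most $r$.

Deciding whether a set is a trace for $a$ in a given instance is in NP. By assumption, the traces for $a$ are thus recognized by a circuit $\theta_a$ of size $\|D\|^{O(1)}$. We may assume that only inputs are negated.

Let $\ell=\lceil\log(r+1)\rceil$. The dummies are $*,\bot,\top,w_0,\dots,w_{\ell-1}$. The dummy $\bot$ is attacked by the empty set, $\top$ is unattacked, and each $w_i$ attacks itself. For a set $B$ of assumptions, define
$$wt(B)=|B\cap A_2|+\sum_{w_i\in B}2^i.$$
If $wt(B)=r$ and $y\in A_2$, then $y\notin B$ iff $wt(B\setminus\{y\})\ge r$. Substitute these threshold conditions for the negated inputs of $\theta_a$. This gives a monotone circuit $\theta'_a$ of polynomial size with $\theta'_a(B)=\theta_a(B\cap A_2)$ whenever $wt(B)=r$.

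Add to the core the following rules, for all $a\in A_2$:
$$\bot\leftarrow\top,bad,\qquad\qquad\tilde a\leftarrow\top,(\bar a)^{in},$$
$$\bot\leftarrow *,[wt>r],\qquad\qquad\tilde a\leftarrow *,[wt\ge r],[\theta'_a].$$

Let $B$ be a closed attacker of $a\in A_2$ in $D'$ with $\bot\notin B$, and let $Y=B\cap A_2$. If $B$ uses the first rule for $\tilde a$, then $Y$ is consistent and $E_Y$ is a closed attacker of $a$ that avoids $O$. If it uses the second rule, then $wt(B)=r$ and $\theta_a(Y)=1$. In both cases $Y$ is a trace for $a$.

Conversely, let $Y$ be a trace for $a$ with $|Y|\le r$. Add to it $*$ and the $w_i$ that encode $r-|Y|$ in binary. The result is a closed attacker of $a$ that does not contain $\bot$.

Now let $X$ be consistent and disjoint from $N$. In $D'[N]$, the set $X\cup\{\top\}$ is closed and attacks exactly the members of $\{\bot\}\cup N\cup(E_X^+\cap A_2)$. In particular, it is conflict-free. By (3), it is admissible iff $X\in Sol(N)$.

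Every admissible set of $D'[N]$ has the form $X$ or $X\cup\{\top\}$ for such an $X$. If $X$ is admissible, then so is $X\cup\{\top\}$, by monotonicity of defence. Hence $D'$ is robust.

*3 ⇒ 1.* Let $\Lambda\in\mathrm{NP}$ and fix an input length $\nu\ge1$. Let $Y=\{y_{i,0},y_{i,1}\mid 1\le i\le\nu\}$, and write $\langle x\rangle=\{y_{i,x_i}\mid 1\le i\le\nu\}$ for $x\in\{0,1\}^\nu$. Put $f(Z)=1$ iff $\langle x\rangle\subseteq Z$ for some $x\in\Lambda\cap\{0,1\}^\nu$. This function is monotone and has a nondeterministic circuit of size $\nu^{O(1)}$.

Choose $d=O(\log\nu)$ to bound the number of dummies that statement 3 allows for ranks up to $2\nu$. The instance of Lemma 12 has size $\nu^{O(1)}$ and rank at most $2\nu$. So it has a robust reduct of size $\nu^{O(1)}$ with at most $d$ dummies.

The function $f$ accepts no proper subset of $\langle x\rangle$. By (1), $x\in\Lambda$ iff some $U$ satisfies $\langle x\rangle\in\mathcal C_U$ and $\alpha_U(\langle x\rangle)=1$. There are at most $2^{d+1}=\nu^{O(1)}$ indices $U$, so this condition has a circuit of polynomial size. ∎
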